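# A GENERALIZED CONJUGATE GRADIENT SOLVER WITHOUT RESIDUAL NORMS OR INNER TOLERANCES, AND ITS OPTIMAL CONVERGENCE EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real matrix with positive definite symmetric part, whose bilinear form is bounded by $\gamma$ in the energy norm. Let a nonlinear preconditioner satisfy an angle condition, with constant $\delta>0$, relative to the symmetric part only. The untruncated Galerkin form of the generalized conjugate gradient method, which uses no parameters and no norm of the residuals, is shown to converge for every $\delta$. It takes $O(\delta^{-\mu})$ steps per digit, where $\mu=\pi/\arcsin(1/\gamma)$ and the constant depends only on $\gamma$. For fixed $\gamma$, small $\delta$, and unrestricted dimension, no method that combines only outputs of the preconditioner and their images under $A$ has a smaller worst-case exponent.

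The proof gives the exact worst-case convergence factor of Galerkin sequences whose corrections are at least a fixed fraction of the error. It also determines the best exponent, $(2/\pi)\arccos(1/\gamma)$, in the quasi-orthogonality inequality for nested projections of norm at most $\gamma$. The sharp growth order of block triangular factors of matrices with uniformly stable leading blocks follows.

The results are applied to two-level methods for coercive nonselfadjoint problems, and to saddle point problems for which a matrix spectrally equivalent to the Schur complement is available. In both cases, any fixed inner accuracy gives a mesh-independent rate.

**Key words.** generalized conjugate gradient method, variable-step preconditioning, quasi-orthogonality, strengthened Cauchy inequality, block factorization, saddle point problems

**AMS(MOS) subject classifications.** 65F10, 65N30, 15A23, 46B15

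## 1. Introduction

This paper concerns the iterative solution, in exact arithmetic, of a real system of order $N$,

$$Ax=b, \tag{1.1}$$

when the preconditioner is a mapping $v\mapsto B[v]$ that may be nonlinear and may change from step to step, as an inner iteration does.

Axelsson and Vassilevski [3] proved that the GCG (generalized conjugate gradient) method, which minimizes a norm $\|r\|_0$ of the residual, converges with the factor $\sqrt{1-(\delta_1/\delta_2)^2}$ if

$$(AB[v],v)_0\ge\delta_1\|v\|_0^2,\qquad \|AB[v]\|_0\le\delta_2\|v\|_0,\qquad\text{all } v. \tag{1.2}$$

Their aim was a black box solver, and two obstacles to this remain. First, they verify (1.2) only for sufficiently accurate inner iterations, and the accuracy required depends on constants of the problem. Second, the method must compute the inner product in which (1.2) holds. In their applications this is a dual energy product, whose evaluation takes a fixed linear preconditioner of optimal order. With the Euclidean product in its place, the method can stall (Remark 2.2).

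Neither obstacle arises for symmetric positive definite $A$, where the energy of the error can be minimized; see [4], Notay [16], and Knyazev and Lashuk [13]. For other matrices, the estimates known to us restrict the inner error. Examples are those of Güttel and Nyman [10], [11] for flexible GMRES [18], and of Bramble, Pasciak, and Vassilev [5] for the nonlinear Uzawa method.

We replace the condition on the product $AB[\cdot]$ by one condition on each factor. Let $\mathring A=\frac12(A+A^T)$ be positive definite, and put

$$a(u,w)=w^tAu,\qquad \|u\|^2=a(u,u),\qquad \|v\|_*^2=v^t\mathring A^{-1}v.$$

The assumptions are:

(i) boundedness: for some $\gamma\ge1$,
$$a(u,w)\le\gamma\|u\|\,\|w\|,\qquad\text{all } u,w;$$

(ii) an angle condition: for some $\delta\in(0,1)$,
$$|v^tB[v]|\ge\delta\,\|v\|_*\|B[v]\|>0,\qquad\text{all } v\ne0.$$

Any solver for $\mathring Az=v$ with relative energy error at most $\varepsilon\in(0,1)$ satisfies (ii) with $\delta=\sqrt{1-\varepsilon^2}$. No relation between $\gamma$ and $\delta$ is assumed, and (1.2) may fail in every inner product (Remark 2.1). Throughout,

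$$\theta=\arccos\frac1\gamma,\qquad \alpha=\frac{2\theta}{\pi},\qquad \mu=\frac{2}{1-\alpha}=\frac{\pi}{\arcsin(1/\gamma)}. \tag{1.3}$$

Thus $\mu=2,4,6$ for $\gamma=1,\sqrt2,2$.

In § 2 we prove that the Galerkin form of the GCG method satisfies

$$\|x-x^{(n)}\|\le\sqrt2\,\gamma\exp\Big(-n\Big(\frac{\delta}{3\gamma}\Big)^{\mu}\Big)\|x-x^{(0)}\|. \tag{1.4}$$

In § 3 we show that, for $\delta\le1/(4\gamma^2)$ and $N$ large enough, there is a problem satisfying (i) and (ii) on which every transpose-free method, as defined there, has

$$\|x-x^{(n)}\|\ge\frac1{2\gamma}\exp\big(-2n(2\gamma^2\delta)^{\mu}\big)\|x-x^{(0)}\|. \tag{1.5}$$

In § 4 positive definiteness is dropped. For nested projections $0=P_0,P_1,\dots,P_m=I$ of norm at most $\gamma$ in a real Hilbert space, we prove

$$\sum_{k=0}^{m-1}\|(P_{k+1}-P_k)x\|^2\le22\,\gamma^4m^{\alpha}\|x\|^2, \tag{1.6}$$

and we show that $\alpha$ is the best exponent for every $\gamma$. The two problem classes of [3] are treated in § 5.

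Inequalities like (1.6) are central in the theory of adaptive finite elements. Feischl [8] obtained one with some exponent below $1$ from inf-sup stability, and Gantumur [9] gave a proof with an explicit exponent. Linear convergence of our method at some rate could be deduced from these papers, in the way it is deduced for adaptive methods. Sublinear bounds of this kind go back to McCarthy and Schwartz [14]; see Nikolski [15], who also gives examples built on the weights of Helson and Szegő [12]. Repeated bisection of the chain yields the exponent $\log_2(1+\sin\theta)=1-O(\gamma^{-2})$, whereas $1-\alpha\sim2/(\pi\gamma)$.

To our knowledge, the best exponent, the exact factor of Theorem 2.1, and the lower bound (1.5) are new. The use of analytic functions with values in a sector follows the idea of [12]. For fixed matrices, Krylov convergence exponents that depend on an angle are studied by Chen et al. [6].

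## 2. The Galerkin form of the generalized conjugate gradient method

For a fixed linear preconditioner, the following algorithm is the semi-conjugate direction method [20], a form of the full orthogonalization method [17].

ALGORITHM 1. Let $r^{(0)}=b-Ax^{(0)}$. For $k=0,1,\dots$, while $r^{(k)}\ne0$:

(1) $z=B[r^{(k)}]$;

(2) for $j=0,\dots,k-1$, in this order, $z:=z-\dfrac{a(z,d^{(j)})}{a(d^{(j)},d^{(j)})}\,d^{(j)}$;

(3) $d^{(k)}=z$ and $\lambda=z^tr^{(k)}/a(z,z)$;

(4) $x^{(k+1)}=x^{(k)}+\lambda d^{(k)}$ and $r^{(k+1)}=r^{(k)}-\lambda Ad^{(k)}$.

If the vectors $Ad^{(j)}$ are stored, a step costs one call of $B$, one product with $A$, and $O((k+1)N)$ further operations.

We call $e_0,\dots,e_n$ a *Galerkin sequence* if its corrections $y_j=e_j-e_{j+1}$ satisfy

$$a(e_k,y_j)=0,\qquad 0\le j<k\le n. \tag{2.1}$$

For such a sequence $\|e_n\|^2=a(e_n,e_j)$, so (i) gives

$$\|e_n\|\le\gamma\|e_j\|,\qquad j\le n. \tag{2.2}$$

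Assumption (i) also gives

$$\|u\|\le\|Au\|_*\le\gamma\|u\|,\qquad\text{all } u. \tag{2.3}$$

LEMMA 2.1. *Under* (i) *and* (ii), *Algorithm* 1 *does not break down. The errors $e_k=x-x^{(k)}$ form a Galerkin sequence, and $\|y_k\|\ge(\delta/\gamma)\|e_k\|$.*

*Proof.* Let $V_k=\operatorname{span}\{d^{(j)}\}_{j<k}$. Assume inductively that $a(e_k,w)=0$ for $w\in V_k$, and that $a(d^{(l)},d^{(j)})=0$ for $j<l<k$.

By (ii), $z=B[r^{(k)}]$ has $a(e_k,z)=z^tr^{(k)}\ne0$. Hence $z\notin V_k$ and $d^{(k)}\ne0$. Each subtraction in (2) preserves the orthogonality produced by the earlier ones, so $a(d^{(k)},d^{(j)})=0$ for $j<k$. This and the choice of $\lambda$ show that $a(e_{k+1},w)=0$ on $V_{k+1}$, which proves (2.1).

Since $z\in V_{k+1}$, we obtain from (2.3), (ii), and (i)

$$\delta\|e_k\|\,\|z\|\le|a(e_k,z)|=|a(y_k,z)|\le\gamma\|y_k\|\,\|z\|.\qquad\square$$

For symmetric $A$, convergence now follows from the theorem of Pythagoras. For nonsymmetric $A$, a large correction may increase the error, and a substitute is needed.

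Write $\mathring A^{-1/2}A\mathring A^{-1/2}=I+K$ with $K$ skew-symmetric. This matrix has spectral norm $(1+\|K\|_2^2)^{1/2}$. Hence (i) is equivalent to $\|K\|_2\le\tan\theta$, that is, to

$$|\arg u^*Au|\le\theta,\qquad\text{all complex } u\ne0. \tag{2.4}$$

We shall use the functions

$$\varphi(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{\alpha},\qquad \psi(t)=\frac{1-t^2}{\varphi(t)}=(1-t)^{1-\alpha}(1+t)^{1+\alpha}.$$

LEMMA 2.2. *Let* (i) *hold, and let $u_0,\dots,u_n$ be real vectors with $a(u_j,u_l)=0$ for $l<j$. Then, for $0<t<1$,*

$$\varphi(t)\sum_j\|u_j\|^2\le\sum_{j\le l}t^{\,l-j}a(u_j,u_l)=a\Big(\sum_jt^{-j}u_j,\ \sum_lt^{\,l}u_l\Big).$$

*Proof.* We may assume that some $u_j$ is nonzero. The polynomial

$$f(\zeta)=\sum_{j\le l}\zeta^{\,l-j}a(u_j,u_l)$$

has real coefficients, and $f(0)=\sum\|u_j\|^2>0$. For $|\zeta|=1$ we have $f(\zeta)=u^*Au$ with $u=\sum\zeta^{-j}u_j$, because the terms with $l<j$ vanish.

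By (2.4), $f$ maps the unit circle into the closed sector of half-angle $\theta$. The sector is convex, so by Poisson's formula $f$ maps the open disc into it as well, and $\operatorname{Re}f>0$ there.

If $\theta=0$, then $f$ is constant and the claim holds. Otherwise $g=(f/f(0))^{1/\alpha}$ is analytic in the disc, with $\operatorname{Re}g\ge0$, $g(0)=1$, and $g(t)$ real. Harnack's inequality gives $g(t)\ge(1-t)/(1+t)$, that is, $f(t)\ge\varphi(t)f(0)$. $\square$

We have $\psi(0)=1$, $\psi(1)=0$, and $\psi'/\psi=2(\alpha-t)/(1-t^2)$. Hence, for $0<\eta<1$, the equation

$$(1-\rho)^{1-\alpha}(1+\rho)^{1+\alpha}=\eta^2 \tag{2.5}$$

has exactly one root $\rho=\rho(\eta)$ in $(0,1)$, and $\psi(t)>\eta^2$ for $0<t<\rho$. Since the second factor in (2.5) lies between $1$ and $4$,

$$(\eta/2)^{\mu}\le1-\rho(\eta)\le\eta^{\mu}. \tag{2.6}$$

THEOREM 2.1. *Let* (i) *hold, let $0<\eta<1$, and let $e_0,\dots,e_n$ be a Galerkin sequence with $\|y_k\|\ge\eta\|e_k\|$ for $k<n$. Then, with $\rho=\rho(\eta)$,*

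(a) $\displaystyle\|e_n\|\le\frac{\rho\,\eta}{\sqrt{(1-\rho^2)(1-\eta^2)}}\;\rho^n\|e_0\|$;

(b) $\displaystyle\|e_n\|\le\sqrt2\,\gamma\exp\big(-n(\eta/3)^{\mu}\big)\|e_0\|$.

*Proof.* Put $y_n=e_n$, $e_{n+1}=0$, and $E_j=\|e_j\|^2$. By (2.1), Lemma 2.2 applies to $u_j=t^{-j}y_j$. Moreover,

$$\sum_{l\ge j}a(y_j,y_l)=a(y_j,e_j)=E_j-a(e_{j+1},e_j)=E_j-E_{j+1}.$$

The lemma therefore gives

$$\varphi(t)\sum_{j=0}^nt^{-2j}\|y_j\|^2\le\sum_{j=0}^nt^{-2j}(E_j-E_{j+1})=t^2E_0+(1-t^2)\sum_{j=0}^nt^{-2j}E_j. \tag{2.7}$$

(a) Take $t=\rho$, so that $\varphi(t)\eta^2=1-t^2$. For $j<n$, each term on the left of (2.7) is at least the corresponding term of the last sum. What remains is

$$(1-\rho^2)(\eta^{-2}-1)\rho^{-2n}E_n\le\rho^2E_0.$$

(b) Take $t=\rho(\eta/\sqrt2)$, so that $\varphi(t)\eta^2=2(1-t^2)$. Then (2.7) gives

$$(1-t^2)\sum_{j=0}^nt^{-2j}E_j\le E_0.$$

By (2.2), it follows that $(t^{-2n}-t^2)E_n\le\gamma^2E_0$. Adding $t^2E_n\le\gamma^2E_0$, we get $E_n\le2\gamma^2t^{2n}E_0$. Finally, $1-t\ge(\eta/3)^\mu$ by (2.6). $\square$

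Combining Lemma 2.1 and Theorem 2.1 proves the convergence result.

THEOREM 2.2. *Under* (i) *and* (ii), *Algorithm* 1 *satisfies* (1.4), *and also the estimate of Theorem* 2.1(a) *with $\eta=\delta/\gamma$.* $\square$

For $\gamma=1$, the latter estimate is $\|e_n\|\le(1-\delta^2)^{n/2}\|e_0\|$, the familiar bound of the symmetric case.

*Remark* 2.1. Let $N=2$, let $A$ be $\gamma$ times the rotation by $\theta$, and let $B$ be the rotation by $\arccos\delta$. Then (i) and (ii) hold. If $\delta<\sin\theta$, the eigenvalues of $AB$ have negative real parts, so (1.2) holds in no inner product.

*Remark* 2.2. Minimizing the Euclidean residual can fail even with very accurate inner iterations. Let $A$ be the inverse of the matrix $(q^{|j-l|})$, $0<q<1$. It is tridiagonal, symmetric, and positive definite, with condition number bounded independently of $N$.

With the coordinate vectors $\iota_1,\dots,\iota_N$, put $B[s\iota_k]=sqA^{-1}\iota_{k+1}$ for $k<N$, and $B[v]=A^{-1}v$ for all other $v$. The relative energy error of $B$ is at most $\sqrt{1-q^2}$, which can be made arbitrarily small. Yet from $r^{(0)}=\iota_1$ the Euclidean GCG method never moves, and flexible GMRES makes no progress in $N-1$ steps, since all the vectors $AB[v]$ they generate are orthogonal to $\iota_1$.

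## 3. Sharpness, and a lower bound for transpose-free methods

Let $\varphi(\zeta)=\sum_{l\ge0}\varphi_l\zeta^l$. Let $T$ be the lower triangular Toeplitz matrix of order $N$ with entries $T_{lj}=\varphi_{l-j}$, $0\le j\le l<N$. Denote by $\Pi_k$ the truncation to the first $k$ coordinates, and by $W_k$ its range.

LEMMA 3.1. *Let $A=T$.*

(a) *Assumption* (i) *holds, and*

$$\|u\|^2=\frac{\cos\theta}{2\pi}\int_{-\pi}^{\pi}\Big|\tan\frac s2\Big|^{\alpha}\,\Big|\sum_ju_je^{\mathrm ijs}\Big|^2ds. \tag{3.1}$$

(b) *$\Pi_k$ is the Galerkin projection onto $W_k$. Both $\Pi_k$ and $I-\Pi_k$ have energy norm at most $\gamma$.*

(c) *Let $0<t<1$, $x=(1,t,\dots,t^{N-1})^t$, and $e_k=x-\Pi_kx$. Then $(e_k)$ is a Galerkin sequence, $\|y_k\|=t^k$ for $k<N$, and $\|e_k\|^2\to t^{2k}/\psi(t)$ as $N\to\infty$, for each fixed $k$.*

*Proof.* (a) Since $\alpha<1$, $\varphi$ belongs to the Hardy space $H^1$. Hence, for complex $u$,

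$$u^*Tu=\frac1{2\pi}\int_{-\pi}^\pi\varphi(e^{\mathrm is})\Big|\sum_ju_je^{\mathrm ijs}\Big|^2ds.$$

The boundary values are $\varphi(e^{\mathrm is})=|\tan(s/2)|^\alpha e^{-\mathrm i\theta\operatorname{sign}s}$. This gives (3.1) and (2.4).

(b) As $T$ is lower triangular, $a(u-\Pi_ku,w)=0$ for $w\in W_k$. Thus $\|\Pi_ku\|^2=a(u,\Pi_ku)$ and $\|u-\Pi_ku\|^2=a(u-\Pi_ku,u)$, and (i) gives both bounds.

(c) The first two claims follow from (b) and $\varphi_0=1$. For the last,

$$\|e_k\|^2=\sum_{k\le j\le l<N}\varphi_{l-j}t^{\,l+j}\longrightarrow\frac{t^{2k}\varphi(t)}{1-t^2}.\qquad\square$$

THEOREM 3.1. *For all $\gamma\ge1$ and $0<\eta<1$, the factor $\rho(\eta)$ is best possible. That is, the hypotheses of Theorem* 2.1 *imply no estimate $\|e_n\|\le c\tilde\rho^{\,n}\|e_0\|$ with $0<\tilde\rho<\rho(\eta)$ and $c$ independent of $n$ and $N$.*

*Proof.* Choose $t\in(\tilde\rho,\rho(\eta))$, and then $n$ with $t^n>c\tilde\rho^{\,n}$. For the sequence of Lemma 3.1(c), as $N\to\infty$, we have $\|y_k\|^2/\|e_k\|^2\to\psi(t)>\eta^2$ for $k<n$, while $\|e_n\|/\|e_0\|\to t^n$. $\square$

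We call a method *transpose-free* if it generates $z^{(k)}=B[v^{(k)}]$, where $B[0]=0$, with

$$v^{(k)}\in\operatorname{span}\{r^{(0)},Az^{(0)},\dots,Az^{(k-1)}\},\qquad x^{(n)}\in x^{(0)}+\operatorname{span}\{z^{(0)},\dots,z^{(n-1)}\}.$$

The coefficients may be chosen in any way, even with full knowledge of $A$, $B$, and $x$. The class contains Algorithm 1, the GCG method of [3] with any inner products, flexible GMRES, and the Richardson and Chebyshev methods. It also contains their restarted and nested versions, with $n$ counting all calls of $B$.

THEOREM 3.2. *Let $\gamma\ge1$, $0<\delta\le1/(4\gamma^2)$, and $n\ge1$. For all sufficiently large $N$ there are $A$, $b$, and a fixed mapping $B$, satisfying* (i) *and* (ii), *such that every transpose-free method started at $x^{(0)}=0$ obeys* (1.5).

*Proof.* Put $\eta=2\gamma^2\delta\le\frac12$ and $t=\rho(\eta)$. Take $A=T$, take $x$ and $e_k$ from Lemma 3.1(c), and let $b=Ax$. For $N$ large enough,

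$$\|e_{k+1}\|\le\|y_k\|/\eta\quad(k<n),\qquad \|e_n\|\ge\tfrac12t^n\|x\|. \tag{3.2}$$

For $v\ne0$, let $z_k(v)$ be the energy-orthogonal projection of $\mathring A^{-1}v$ onto $W_k$. Then

$$v^tz_k(v)=\|z_k(v)\|^2,\qquad \|z_k(v)\|=\max_{0\ne w\in W_k}\frac{v^tw}{\|w\|}.$$

Define $B[v]=z_k(v)$, where $k$ is the least index with $\|z_k(v)\|\ge\delta\|v\|_*$. Such an index exists, since $k=N$ qualifies, and (ii) holds. Thus $B$ is an inner iteration for $\mathring A$, stopped as soon as its relative energy error is at most $\sqrt{1-\delta^2}$.

We claim that $B[Au]\in W_{k+1}$ whenever $k<n$ and $0\ne u\in\operatorname{span}\{x\}+W_k$. Write $u=w+se_k$ with $w\in W_k$, and put $u'=\Pi_{k+1}u=w+sy_k$. By Lemma 3.1(b),

$$|s|\,\|y_k\|=\|(I-\Pi_k)u'\|\le\gamma\|u'\|.$$

Hence, by (3.2),

$$\|u\|\le\|u'\|+|s|\,\|e_{k+1}\|\le\Big(1+\frac\gamma\eta\Big)\|u'\|\le\frac{2\gamma}{\eta}\|u'\|.$$

For $v=Au$ we have $v^tu'=a(u,u')=\|u'\|^2$. Using (2.3), we conclude that

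$$\|z_{k+1}(v)\|\ge\|u'\|\ge\frac{\eta}{2\gamma^2}\|v\|_*=\delta\|v\|_*,$$

which proves the claim.

By induction, every transpose-free method has $z^{(k)}\in W_{k+1}$ for $k<n$, and so $x^{(n)}\in W_n$. Therefore

$$\tfrac12t^n\|x\|\le\|e_n\|=\|(I-\Pi_n)(x-x^{(n)})\|\le\gamma\|x-x^{(n)}\|.$$

By (2.6), $t\ge1-\eta^\mu\ge\exp(-2\eta^\mu)$, and (1.5) follows. $\square$

*Remark* 3.1. Products with $A^T$ change the exponent. If they are available, $B$ can be used in $\lceil2\delta^{-2}\ln2\gamma\rceil$ steepest descent steps for $\mathring A$, which gives relative energy error at most $1/(2\gamma)$. The resulting preconditioner satisfies (1.2) in the norm $\|\cdot\|_*$, with $\delta_1=\frac12$ and $\delta_2=\frac32\gamma$. Richardson's method with step $\delta_1/\delta_2^2$ then needs $O(\gamma^2\delta^{-2}\ln2\gamma)$ calls of $B$ per digit.

For $\delta=1/(4\gamma^2)$ this is polynomial in $\gamma$. By Theorem 3.2, a transpose-free method needs in the worst case a number of calls per digit of order at least $2^\mu\ge4^\gamma$. Accurate inner iterations on the symmetric part are thus unnecessary for convergence, but they can save an exponential factor that no transpose-free outer method recovers.

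## 4. Stable projections and block factorizations

In this section $\|\cdot\|$ is the norm of an arbitrary real inner product $(\cdot,\cdot)$. A *chain with bound* $\gamma$ is a family of projections $0=P_0,P_1,\dots,P_m=I$ in a real Hilbert space such that

$$P_jP_k=P_{\min(j,k)},\qquad\|P_k\|\le\gamma.$$

Galerkin and Petrov–Galerkin projections for nested, uniformly inf-sup stable spaces form such chains.

If $P_ku=u$ and $P_kw=0$, then $\|u\|\le\gamma\|u+sw\|$ for all $s$. Minimizing over $s$ gives the strengthened Cauchy inequality

$$|(u,w)|\le\sin\theta\,\|u\|\,\|w\|. \tag{4.1}$$

Since (4.1) is symmetric in $u$ and $w$, it also gives $\|I-P_k\|\le\gamma$.

We need Arveson's distance formula [1] for square matrices: *the distance in the spectral norm from $G=(G_{lj})$ to the lower triangular matrices equals the largest spectral norm of the corners $(G_{lj})_{l<k\le j}$.* For real $G$, a nearest matrix can be taken real, by passing to the real part.

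The formula reduces every chain to the setting of § 2, with no loss in $\gamma$.

LEMMA 4.1. *Given a chain with bound $\gamma$ and a vector $x$, let $y_j=(P_{j+1}-P_j)x$. On $X=\operatorname{span}\{y_j\}$ there is a bilinear form $\tilde a$ such that*

(a) $\tilde a(y_j,y_l)=0$ *for* $l<j$;

(b) $\tilde a(u,u)\ge\|u\|^2/(2\gamma^2)$ *and* $|\tilde a(u,w)|\le2\|u\|\,\|w\|$;

(c) *$\tilde a$ satisfies* (i) *in its own energy norm, with the same $\gamma$.*

*Proof.* Discard the zero vectors among the $y_j$ and renumber. The rest are linearly independent, because they lie in the ranges of mutually annihilating projections. Orthonormalize them forwards and backwards. This gives orthonormal bases $\{f_l\}$ and $\{g_j\}$ of $X$ with

$$\operatorname{span}\{f_l\}_{l<k}=\operatorname{span}\{y_l\}_{l<k},\qquad\operatorname{span}\{g_j\}_{j\ge k}=\operatorname{span}\{y_j\}_{j\ge k}.$$

By (4.1), every corner of $G_{lj}=(g_j,f_l)$ has norm at most $\sin\theta$. By the distance formula, some matrix of norm at most $\sin\theta$ agrees with $G$ for $l<j$. It defines a bilinear form $h$ on $X$ with

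$$|h(u,w)|\le\sin\theta\,\|u\|\,\|w\|,\qquad h(g_j,f_l)=(g_j,f_l)\quad(l<j).$$

Put $\tilde a(u,w)=(u,w)-h(u,w)$. Then (a) holds by construction, and (b) follows from $1-\sin\theta\ge\frac12\cos^2\theta$. The complex field of values of $\tilde a$ lies in the disc $|\zeta-1|\le\sin\theta$, and hence in the sector $|\arg\zeta|\le\theta$. By (2.4), this is (c). $\square$

THEOREM 4.1. *For every chain with bound $\gamma$ and every $x$,*

$$\frac{\|x\|^2}{22\gamma^4m^{\alpha}}\le\sum_{j=0}^{m-1}\|(P_{j+1}-P_j)x\|^2\le22\gamma^4m^{\alpha}\|x\|^2. \tag{4.2}$$

*For every $\gamma\ge1$ and $m$, both inequalities are attained up to a factor depending only on $\gamma$.*

*Proof.* The case $m=1$ is trivial. Let $m\ge2$ and $t=1-1/m$, so that $t^{1-m}\le e$ and $\varphi(t)\ge1/(2m^\alpha)$. Summation by parts gives

$$\sum_jt^{-j}y_j=x+\sum_{k=1}^{m-1}(t^{-k}-t^{1-k})(I-P_k)x,$$

$$\sum_jt^{\,j}y_j=t^{m-1}x+\sum_{k=1}^{m-1}(t^{k-1}-t^k)P_kx.$$

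These vectors have norms at most $e\gamma\|x\|$ and $\gamma\|x\|$, respectively. Lemma 2.2, applied to $\tilde a$, yields

$$\frac1{2m^\alpha}\cdot\frac1{2\gamma^2}\sum_j\|y_j\|^2\le2e\gamma^2\|x\|^2.$$

As $8e<22$, this is the upper bound.

The adjoints $P_k^*$ also form a chain with bound $\gamma$. With $y_j'=(P_{j+1}-P_j)^*x$ we have $\|x\|^2=\sum(y_j,y_j')$. The Cauchy–Schwarz inequality and the upper bound for the $y_j'$ give the lower bound.

For sharpness, take $N=m$, the norm (3.1), and $P_k=\Pi_k$. If all entries of $x$ are $\pm1$, the sum in (4.2) equals $m$. For $x=(1,\dots,1)^t$, the squared trigonometric sum in (3.1) is at most $\min(m^2,\pi^2/s^2)$, so $\|x\|^2\le c(\gamma)m^{1-\alpha}$. For alternating signs, it is at least $4m^2/\pi^2$ when $\pi-|s|\le1/m$, so $\|x\|^2\ge m^{1+\alpha}/c(\gamma)$. $\square$

*Remark* 4.1. By (4.2), $\|\sum_j\pm(P_{j+1}-P_j)\|\le22\gamma^4m^\alpha$ for all choices of signs. The two vectors at the end of the proof show that this order is attained. Thus $\alpha$ is also the best exponent in the McCarthy–Schwartz problem [14], [15], for real spaces.

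COROLLARY 4.1. *Let $A$ have $m\times m$ blocks, and let its leading principal block submatrices $A_1,\dots,A_m$ satisfy $\|A\|_2\|A_k^{-1}\|_2\le\gamma$. Write $A=L\Lambda R$, with $\Lambda$ block diagonal and $L$, $R$ unit block lower and upper triangular. Then*

$$\|L\|_2,\ \|L^{-1}\|_2,\ \|R\|_2,\ \|R^{-1}\|_2\le5\gamma^3m^{\theta/\pi}.$$

*For each of the four norms and each $\gamma$, the order $m^{\theta/\pi}$ is attained.*

*Proof.* Let $\Pi_k$ now be the truncation to the first $k$ blocks, and let $\Delta_j=\Pi_{j+1}-\Pi_j$. The projections

$$P_k=\operatorname{diag}(A_k^{-1},0)\,A=R^{-1}\Pi_kR$$

form a chain with bound $\gamma$ in the Euclidean norm. Since $R$ is unit upper triangular, the vector $y_j=R^{-1}\Delta_jRx$ satisfies $\Delta_jy_j=\Delta_jRx$ and $y_j=(I-P_j)\Delta_jRx$. Hence

$$\|Rx\|_2^2\le\sum_j\|y_j\|_2^2\le\gamma^2\|Rx\|_2^2. \tag{4.3}$$

Theorem 4.1 now bounds $R$ and $R^{-1}$, and transposition bounds $L$ and $L^{-1}$.

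For sharpness, write the symmetric part of $T$ as $F^TF$ with $F$ upper triangular, and take $A=F^{-T}TF^{-1}$. Then $\|A\|_2\le\gamma$. The symmetric part of $A$ is $I$, so $\|A_k^{-1}\|_2\le1$. Here $P_k=F\Pi_kF^{-1}$, and $F$ carries the norm (3.1) to the Euclidean norm. Thus (4.3) and the example in Theorem 4.1 give the lower bounds for $R^{\pm1}$. The matrix $A^T$ gives those for $L^{\pm1}$. $\square$

We can now extend the convergence theorem to indefinite matrices. Here $\|\cdot\|_*$ is the norm dual to $\|\cdot\|$.

THEOREM 4.2. *Let $\{0\}=V_0\subset V_1\subset\dots\subset V_n\subset\mathbb R^N$. Suppose that $|w^tAu|\le M\|u\|\,\|w\|$ for all $u,w$, where $M>0$, and that*

$$\max_{0\ne w\in V}\frac{w^tAu}{\|w\|}\ge\frac M\gamma\|u\|,\qquad u\in V,$$

*for $V=V_1,\dots,V_n$ and $V=\mathbb R^N$. Let $x^{(k)}\in x^{(0)}+V_k$ be the Galerkin approximations, with residuals $r^{(k)}$. Suppose that each $V_{k+1}$ contains a vector $z\ne0$ with $|z^tr^{(k)}|\ge\delta\|z\|\,\|r^{(k)}\|_*$. Then*

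$$\|x-x^{(n)}\|\le3\gamma^2\exp\Big(-n\Big(\frac{\delta}{6\gamma^2}\Big)^{\mu}\Big)\|x-x^{(0)}\|. \tag{4.4}$$

*Proof.* The Galerkin projections $P_0,\dots,P_n$, followed by $P_{n+1}=I$, form a chain with bound $\gamma$. The errors are $e_k=(I-P_k)e_0$. As in Lemma 2.1,

$$\delta\frac M\gamma\|e_k\|\,\|z\|\le|z^tAe_k|=|z^tAy_k|\le M\|y_k\|\,\|z\|,\qquad k<n.$$

Apply Lemma 4.1 to $e_0$. Then $e_0,\dots,e_n$ is a Galerkin sequence for $\tilde a$. By part (b) of that lemma, passing between $\|\cdot\|$ and the energy norm of $\tilde a$ changes a ratio of norms by at most a factor $2\gamma$. So Theorem 2.1(b) applies with $\eta=\delta/(2\gamma^2)$, and returning to $\|\cdot\|$ gives (4.4). $\square$

## 5. Applications for nonselfadjoint elliptic problems and for saddle point problems

PROBLEM 5.1. *Let $A$ be the stiffness matrix of a bounded, $H_0^1$-coercive, nonselfadjoint second-order problem in a two-level hierarchical basis,*

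$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}.$$

Assumption (i) holds with a mesh-independent $\gamma$ [3, Lemma 4.2]. For the standard splittings, the two subspaces satisfy a strengthened Cauchy inequality in the energy product, with a mesh-independent constant $c<1$; see [2]. Equivalently,

$$(1-c)\operatorname{diag}(\mathring A_{11},\mathring A_{22})\le\mathring A\le(1+c)\operatorname{diag}(\mathring A_{11},\mathring A_{22}). \tag{5.1}$$

Let $B_1$ and $B_2$ be inner solvers for $\mathring A_{11}$ and $\mathring A_{22}$. Define $B[v]=(z_1,z_2)$ by

$$w_i=B_i[v_i],\qquad z_i=\frac{v_i^tw_i}{w_i^tA_{ii}w_i}\,w_i,$$

with $z_i=0$ if $v_i=0$.

THEOREM 5.1. *Let* (i) *and* (5.1) *hold, and let $B_1$, $B_2$ have relative energy errors at most $\varepsilon$, for any $\varepsilon\in(0,1)$. Then Algorithm* 1 *satisfies* (1.4) *with*

$$\delta^2=(1-\varepsilon^2)\frac{1-c}{1+c}.$$

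*Proof.* Put $s=\sum_iz_i^tA_{ii}z_i$. Then $v^tB[v]=s$, and $\|B[v]\|^2\le(1+c)s$ by (5.1). The angle condition for each block and (5.1) give

$$s\ge(1-\varepsilon^2)\sum_iv_i^t\mathring A_{ii}^{-1}v_i\ge(1-\varepsilon^2)(1-c)\|v\|_*^2.$$

Hence (ii) holds, and Theorem 2.2 applies. $\square$

In contrast to [3, Theorem 4.1], there is no smallness condition on $\varepsilon$, and no coarse problem is solved to evaluate a norm.

PROBLEM 5.2. *Let*

$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{12}^T&-C\end{bmatrix},$$

*where $A_{11}$ may be nonsymmetric, has positive definite symmetric part, and satisfies* (i) *with a constant $\gamma_1$. The matrix $C$ is symmetric positive semidefinite, and may be zero.*

Put $S=C+A_{12}^T\mathring A_{11}^{-1}A_{12}$. We assume that we can multiply by a symmetric positive definite matrix $D$ with

$$\beta^2D\le S\le D,\qquad\beta>0. \tag{5.2}$$

The algorithm below is unaffected by scaling $D$, so neither bound has to be known. For inf-sup stable discretizations of the Stokes and Oseen problems, $D$ can be a multiple of the pressure mass matrix.

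Let $B_1$ and $B_2$ satisfy (ii) with constant $\delta$, with $\mathring A$ replaced by $\mathring A_{11}$ and $S$, respectively, and let $B_i[0]=0$. For example, $B_2=D^{-1}$ qualifies if $\delta\le\beta$. Errors are measured in the norm

$$\|(u,p)\|^2=u^tA_{11}u+p^tSp.$$

The search spaces must now be kept stable. We use the enrichment idea of Dahmen, Plesken, and Welper [7], with a stopping test that involves no constants of the problem. For a subspace $U$ of first components, define the quadratic form

$$\sigma_U(q)=q^tCq+\max_{u\in U}\,\big(2u^tA_{12}q-u^tA_{11}u\big).$$

ALGORITHM 2. Let $U=\{0\}$ and $Q=\{0\}$. For $k=0,1,\dots$, while $r^{(k)}=b-Ax^{(k)}\ne0$:

(1) add $B_1[r_1^{(k)}]$ to $U$ and $B_2[r_2^{(k)}]$ to $Q$;

(2) if $Q\ne\{0\}$, find $q\in Q$ with $q^tDq=1$ that minimizes $\sigma_U(q)$, and put $U'=U+\operatorname{span}\{B_1[A_{12}q]\}$; if $\sigma_{U'}(q)>4\sigma_U(q)$, set $U:=U'$ and repeat (2);

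(3) let $x^{(k+1)}$ be the Galerkin approximation in $x^{(0)}+U\times Q$.

The eigenvalue problem in (2) and the linear system in (3) involve only projected matrices.

THEOREM 5.2. *Under the assumptions above, put $\tau=\delta\beta$. The first $n$ steps of Algorithm* 2 *are well defined. They use at most $n$ calls of $B_2$ and $n(2+3\ln(1+\tau^{-2}))$ calls of $B_1$. The estimate* (4.4) *holds with $\gamma=34\gamma_1^3/\tau^2$ and the corresponding $\mu$.*

*Proof.* We first count the calls. The form $\sigma_U$ increases with $U$, and $\sigma_U(p)\le p^tSp\le p^tDp$. In (2), the angle condition for $B_1$ gives

$$\sigma_{U'}(q)\ge\delta^2q^tSq\ge\tau^2. \tag{5.3}$$

Let $\Sigma$ be the matrix of $\sigma_U$ in a $D$-orthonormal basis of $Q$, and let $\Phi=\det(I+\tau^{-2}\Sigma)$. Initially $\Phi=1$. Enlarging $U$ or $Q$ does not decrease $\Phi$, and $\Phi\le(1+\tau^{-2})^n$ during the first $n$ steps.

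When $U$ is replaced by $U'$, the ratio of the new determinant to the old is a product of generalized eigenvalues, all at least $1$. By (5.3) and the test in (2), the largest of them is at least

$$\frac{\tau^2+\sigma_{U'}(q)}{\tau^2+\sigma_U(q)}\ge\frac85.$$

There are thus at most $n\ln(1+\tau^{-2})/\ln(8/5)$ replacements. Each step makes at most two further calls of $B_1$, which proves the count.

Next we prove stability. When (2) ends, the minimality of $q$ and (5.3) give

$$\sigma_U(p)\ge\tfrac14\tau^2\,p^tDp\ge\tfrac14\tau^2\,p^tSp,\qquad p\in Q. \tag{5.4}$$

The inequality between the outer terms also holds for the full spaces, where $\sigma_U(p)=p^tSp$.

Let $(u,p)\in U\times Q$ have norm $X$, and let $s$ be the norm of $A(u,p)$ as a functional on $U\times Q$. Testing with $(u,-p)$ gives

$$\|u\|^2+p^tCp\le sX.$$

Testing with $(w,0)$ gives $|w^tA_{12}p|\le(s+\gamma_1\|u\|)\|w\|$ for $w\in U$. Hence

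$$\sigma_U(p)\le p^tCp+2s^2+2\gamma_1^2\|u\|^2\le2s^2+2\gamma_1^2sX.$$

By (5.4),

$$X^2\le sX+8\tau^{-2}(s^2+\gamma_1^2sX).$$

Either $X\le s$, or $s^2\le sX$. In both cases $X\le17\gamma_1^2\tau^{-2}s$. The form of $A$ is bounded by $M=2\gamma_1$, so the stability hypothesis of Theorem 4.2 holds with the stated $\gamma$.

Finally, scale the two vectors added in (1) so that $\|z_i\|=\|r_i^{(k)}\|_*$ and $z_i^tr_i^{(k)}\ge0$. Then $z=(z_1,z_2)$ lies in $U\times Q$ and satisfies $z^tr^{(k)}\ge\delta\|z\|\,\|r^{(k)}\|_*$. Theorem 4.2 now gives (4.4). $\square$

## 6. Conclusion

Under (i) and (ii), variable-step preconditioning needs neither an accuracy threshold for the inner iterations nor a computable norm of the residuals. For fixed $\gamma$ and $\delta\to0$, the best worst-case cost of a transpose-free method is of order $\delta^{-\pi/\arcsin(1/\gamma)}$ calls per digit, and the Galerkin GCG method attains it without parameters. The same argument settles the exponents for quasi-orthogonality and for the growth of block triangular factors.

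The methods analysed here keep all search directions. The upper and lower bounds (1.4) and (1.5) agree in the exponent but not in their dependence on $\gamma$. In particular, (1.4) is pessimistic for large $\gamma$ and exact inner solves, where Widlund's analysis [19] gives $O(\gamma)$ steps per digit. The rate in Theorem 5.2 depends only on $\gamma_1$, $\beta$, and $\delta$, but it is crude, and we do not claim that it is optimal.
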